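\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\keyword}{\medskip\noindent\textbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\MSE}{\operatorname{MSE}}

\title{Minimax-Optimal Kernel Metric Learning for\\ Off-Policy Evaluation of Deterministic RL Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation (OPE) of a deterministic policy in a discounted Markov decision process (MDP) whose $d$-dimensional action matters only along $r$ directions. These directions are unknown and change with the state. Kernel metric learning was proposed to exploit such structure, but it was not known how accurately the policy value can be estimated when the metric must be learned. We determine the minimax mean squared error up to logarithmic factors, for a known Gaussian behavior policy and dynamics that have two derivatives in the action and are arbitrary in the state. With $n$ trajectories it is $(D(1+\Delta^2)/n)^{\theta^*}$, where $D$ is the log-cardinality of the class of candidate metrics and $\Delta$ bounds the standardized distance between the target action and the behavior mean. The exponent $\theta^*$ does not depend on $d$, equals the exponent for a known metric, and is characterized by a one-step kernel design problem. The optimal estimator fits neither a value function nor a state density ratio. It uses trajectory weights that are valid whenever either of two candidate metrics is correct. When smoothness comes from Gaussian execution noise, we also prove that the optimal kernels are Gaussian, provided that their parameters may be complex.
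\end{abstract}

\section{Introduction}

OPE estimates the value of a target policy from data logged by a behavior policy. In continuous control the target is often deterministic. The logged actions then never coincide with the target actions, and importance sampling (IS) is unavailable. The usual remedy is to spread the target action with a kernel \citep{kallus2018,kallus2020}, at a cost that grows quickly with the action dimension $d$. Even for one decision, two derivatives in the action yield a mean squared error (MSE) of order only $n^{-4/(4+d)}$.

\citet{lee2024} addressed this problem in reinforcement learning (RL) by learning a Mahalanobis metric for the kernel at each state. In their experiments the learned metrics ignore dummy action dimensions and reduce the error. Their theory optimizes the leading-order MSE of one temporal difference update and bounds the bias of a fixed relaxation. It leaves open the statistical question behind the method. Can a learned, state-dependent metric remove the irrelevant dimensions from the rate at which the \emph{policy value} is estimated, and how much data does learning it cost?

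Two difficulties arise. First, even the best rate for a known metric has to be identified. Second, without structure on the states, weights must be multiplied along trajectories of length about $\log n$. A learning procedure that loses a constant factor at each step therefore loses a power of $n$.

In this study, we answer the question with \textbf{P}airwise \textbf{K}ernel \textbf{M}etric \textbf{I}mportance \textbf{S}ampling (PKMIS). Suppose that the true metric has rank $r$ and is one of $e^D$ candidate functions of the state, and that the behavior mean is within $\Delta$ standard deviations of the target action. Our main result (Theorem~\ref{thm:main}) is that, up to powers of $\log n$, the minimax MSE is
\begin{equation}
n^{-\theta^*}\ \text{ if the metric is known},\qquad
\Big(\frac{D(1+\Delta^2)}{n}\Big)^{\theta^*}\ \text{ if it must be learned}. \label{eq:intro}
\end{equation}
The upper bounds hold for every $d$, and the lower bounds hold once $d\ge r+\lceil4\log n\rceil$. The exponent $\theta^*\in(0,\frac4{4+r})$ is free of $d$. Thus metric learning divides the sample size by $D(1+\Delta^2)$ and leaves the exponent unchanged.

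We first characterize $\theta^*$ and the optimal kernels for a given metric. Then we construct weights that serve two metrics at once and pay for doing so at only one step of each product. Lastly, we prove the matching upper and lower bounds.

\section{Related Work}

\keyword{OPE of deterministic policies}
\citet{kallus2018} analyzed kernel IS in contextual bandits. \citet{lee2022} added local metric learning, and \citet{lee2024} brought it to MDPs. For scalar actions and horizon $H$, \citet{kallus2020} obtained MSE $n^{-4/(4+H)}$ with cumulative weights, and $n^{-4/5}$ when Q-functions and state density ratios can be estimated fast enough. Minimax rates are known for bandits with kernel reward models \citep{mou2023} and for fitted Q-iteration under Bellman completeness \citep{haussmann2026}. For general smooth functions these rates have the full action dimension in the exponent. To our knowledge, no earlier result gives the minimax risk under an unknown state-dependent metric. Exponents that depend on an effective horizon appear in \citet{hu2023}, who assume bounded importance ratios.

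\keyword{Low-dimensional action structure}
\citet{saito2022} reduce the variance of bandit OPE with a given action embedding, and \citet{cief2023} learn the embedding from rewards. In nonparametric regression, pairwise comparison of kernels adapts to unknown index structure \citep{goldenshluger2008}. Our rule for combining pairwise estimates comes from estimation over unions of convex sets \citep{cai2004,juditsky2020}. The new task is to construct pairwise estimates for trajectories without a loss at every step. Our telescoping construction is reminiscent of sequential doubly robust estimation \citep{jiang2016}, with two metrics in place of a weight and a value model.

\keyword{Analytic and lower bound techniques}
Proposition~\ref{prop:dual} adapts the duality theory of complex interpolation \citep{calderon1964} to a modulus of continuity in the sense of \citet{donoho1991}. \citet{polyanskiy2017} used complex analysis to compute minimax exponents in population recovery. Theorem~\ref{thm:gauss} follows the rotation argument of \citet{lieb1990}. The lower bounds use second moments of mixtures \citep{ingster2003}, moment matching \citep{lepski1999}, and random relabeling of a large state space, as in \citet{foster2022}.

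\section{Background}

The MDP has an infinite standard Borel state space $\cS$, actions in $\R^d$, rewards in $[-1,1]$, and discount factor $\gamma\in(0,1)$. Its initial distribution and dynamics are unknown. We observe $n$ independent trajectories $(s_t,a_t,R_t)_{t\ge1}$ of a known behavior policy $\N(\tilde\mu(s),\sigma_0^2I)$, which is the form used in the MuJoCo experiments of \citet{lee2024}. The target policy $\tilde\pi$ is deterministic. After replacing $a$ by $(a-\tilde\pi(s))/\sigma_0$, the target action is $0$ and the behavior policy is $\mu(\cdot|s)=\N(m(s),I_d)$ with $m$ known. The estimand is
\[
V=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\E_{\tilde\pi}[R_t].
\]

\subsection{State-dependent metrics}

A \emph{frame} is a measurable map $U:\cS\to\R^{d\times r}$ with $U(s)^\top U(s)=I_r$. It represents the rank-$r$ metric $U(s)U(s)^\top$. We are given a finite class $\U$ of frames with $\log|\U|\le D$, where $D\ge1$.

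A \emph{channel} $P(\cdot|x)$ is a Markov kernel from $\R^r$ to a standard Borel space. Our main model is the \emph{smooth model}, which consists of the channels with
\[
\|P(\cdot|x+u)+P(\cdot|x-u)-2P(\cdot|x)\|_1\le L|u|^2\qquad(x,u\in\R^r).
\]
Here $L>0$ and $\|\cdot\|_1$ is the total variation norm of a signed measure. \citet{kallus2020} impose smoothness of the same type. We also consider the \emph{noise model}, whose channels are arbitrary randomized functions of $x+\varsigma\xi$, with $\xi\sim\N(0,I_r)$ and fixed $\varsigma>0$. Both models are closed under randomized processing of the output.

\begin{assumption}\label{as:metric}
There is an unknown $U^*\in\U$ such that, at every $s$, the joint law of the reward and the next state under action $a$ is $P_s(\cdot|U^*(s)^\top a)$ for some channel $P_s$ of the model.
\end{assumption}

\begin{assumption}\label{as:overlap}
For constants $0<\rho\le\Delta$, we have $|m(s)|\le\Delta$ and $|U(s)^\top m(s)|\le\rho$ for all $s$ and all $U\in\U$.
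\end{assumption}

Only measurability is required of $s\mapsto P_s$. The second bound in Assumption~\ref{as:overlap} is needed only for $U^*$, since candidates that violate it can be discarded. The minimax risk is
\[
\MSE^*(n,d,D,\Delta)=\sup_{m,\,\U}\ \inf_{\widehat V}\ \sup_{\text{MDP}}\ \E(\widehat V-V)^2,
\]
with the suprema subject to these conditions. Restricting to $|\U|=1$ defines $\MSE^*_{\rm known}$. In the risk bounds, $c$ and $C$ are positive constants that depend only on $r,\gamma,\rho$ and on $L$ or $\varsigma$.

The one-step \emph{responses} of a model are the complex functions
\[
\F=\Big\{x\mapsto\int\psi(y)P(dy|x):\ P\text{ in the model},\ |\psi|\le1\Big\}.
\]
The set $\F$ is absolutely convex and contains $1$. Channels of both models are Lipschitz in $\|\cdot\|_1$, so responses are continuous. In the smooth model this follows from $\|P(\cdot|x+u)-P(\cdot|x)\|_1\le2/J+JL|u|^2/2$ for all integers $J\ge1$. Both models satisfy
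\begin{equation}
f\in\F,\quad\|G\|_{\rm op}\le1,\quad\zeta\text{ a random vector}\quad\Longrightarrow\quad\big(x\mapsto\E f(Gx+\zeta)\big)\in\F. \label{eq:closure}
\end{equation}
This is immediate in the smooth model. In the noise model, $Gx+\varsigma\xi$ has the law of $G(x+\varsigma\xi)+\varsigma(I-GG^\top)^{1/2}\xi'$. In the smooth model, channels with outputs $\pm1$ show that $\F$ contains every real $f$ with $|f|\le1$ and $\|\nabla^2f\|_{\rm op}\le L$.

We write $\F_t$ for the convex hull of the products $f_1(x_1)\cdots f_t(x_t)$ with $f_j\in\F$. We write $\varphi$ for the density of $\N(0,I_r)$ and put $\nu_p=\N(p,I_r)$.

\subsection{Holomorphic functions on a strip}

Let $H^\infty$ be the bounded holomorphic functions on $\{0<\re z<1\}$, and let $\Gamma_j=\{\re z=j\}$. We use the following standard facts \citep{garnett2007}. Each $g\in H^\infty$ has nontangential boundary values almost everywhere. Its values on $\Gamma_1$, which we call its \emph{trace}, determine it. The harmonic measure $\omega_\zeta$ has mass $\re\zeta$ on $\Gamma_1$, and
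\[
g(\zeta)=\int g\,d\omega_\zeta,\qquad \log|g(\zeta)|\le\int\log|g|\,d\omega_\zeta .
\]
Every boundary function bounded away from $0$ and $\infty$ is the modulus of an \emph{outer} function in $H^\infty$, for which the last inequality is an equality. Applying the identity to $h^{\zeta-z}g(z)$ gives Carleman's formula
\begin{equation}
\Big|g(\zeta)-\int_{\Gamma_1}h^{\zeta-z}g(z)\,d\omega_\zeta(z)\Big|\le h^{\re\zeta}\,\|g\|_\infty\qquad(h>0). \label{eq:carleman}
\end{equation}

\section{Kernel metric learning at the minimax rate}

\subsection{Optimal kernels for a given metric}

When the metric is known, the relevant action $x=U^*(s)^\top a$ has law $\nu_p$ with $|p|\le\rho$. We replace the single relaxation of the target action by a family of complex weights.

\begin{definition}
Let $\theta\in(0,1)$. A \emph{kernel family} for $(p,\theta)$ with \emph{cost} $c$ is a measurable map $z\mapsto w_z$ from $\Gamma_1$ to $L^2(\nu_p)$ such that $\|w_z\|_2\le c$ and, for each $f\in\F$, the function $z\mapsto\int w_zf\,d\nu_p$ is the trace of some $g_f\in H^\infty$ with
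\[
\|g_f\|_\infty\le c,\qquad g_f(\theta)=f(0).
\]
Let $\kappa_p(\theta)\in[1,\infty]$ be the infimum of the costs, and let $\kappa(\theta)=\sup_{|p|\le\rho}\kappa_p(\theta)$.
\end{definition}

The trace can be estimated by IS, and \eqref{eq:carleman} turns it into an estimate of $f(0)$, with $h$ acting as a bandwidth. Minimizing the cost is a convex problem about one decision in $r$ dimensions. Nevertheless, it describes all horizons.

\begin{proposition}\label{prop:dual}
The infimum defining $\kappa_p(\theta)$ is attained when it is finite, and
\begin{equation}
\kappa_p(\theta)=\sup_{t\ge1}\ \sup_{F\in\F_t\setminus\{0\}}\Big(|F(0)|\big/\|F\|_{L^2(\nu_p^{\otimes t})}^{\theta}\Big)^{1/t}. \label{eq:tensor}
\end{equation}
\end{proposition}

The proof combines Hahn--Banach duality with Fourier inversion (proof in Appendix~\ref{app:dual}). The exponent in \eqref{eq:intro} is the point at which the cost per step cancels the discount.

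\begin{proposition}\label{prop:exponent}
Let $\theta_c=4/(4+r)$ in the smooth model and $\theta_c=1$ in the noise model.
\begin{enumerate}
\item[(a)] For each $\theta\in(0,\theta_c)$ there are functions $(K_z)_{z\in\Gamma_1}$ and $\beta<\infty$ such that $K_z/\varphi(\cdot-p)$ is a kernel family for $(p,\theta)$ with cost $\beta$, for all $|p|\le\rho$.
\item[(b)] The equation
\begin{equation}
\gamma\,\kappa(\theta^*)=1 \label{eq:root}
\end{equation}
has exactly one solution $\theta^*\in(0,\theta_c)$. It tends to $\theta_c$ as $\gamma\to0$. In the smooth model it is of order $1-\gamma$ as $\gamma\to1$.
\item[(c)] The supremum defining $\kappa(\theta^*)$ is attained. Kernel families $w^p$ for $(p,\theta^*)$ with cost $1/\gamma$ can be chosen jointly measurable over $|p|\le\rho$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exponent}. \citet{lee2024} optimize within the Gaussian kernels. In the noise model this restriction loses nothing, once complex parameters are allowed.

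\begin{theorem}\label{thm:gauss}
In the noise model, for every $p$ and $\theta\in(0,1)$, the kernel family of minimum cost is unique up to null sets. For almost every $z$ it has the form
\[
w_z(x)=\frac{c_z}{\varphi(x-p)}\exp\Big(-\tfrac12(x-x_z)^\top A_z(x-x_z)\Big),
\]
where $c_z\in\mathbb C$, $x_z\in\mathbb C^r$, and $A_z$ is complex symmetric with $\re A_z\succ0$.
\end{theorem}

The proof shows that the product of three copies of the optimal kernel is invariant under a group of rotations (proof in Appendix~\ref{app:gauss}).

\subsection{Weights that serve two metrics}

From now on $\theta=\theta^*$, and $K_z$, $\beta$, $w^p$ are as in Proposition~\ref{prop:exponent}. Each candidate has the weight
\[
w^U_z(s,a)=w_z^{p}\big(U(s)^\top a\big),\qquad p=U(s)^\top m(s).
\]
For a pair of candidates we need a one-step weight, called a \emph{bridge}, that acts as the kernel $K_z$ under both.

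\begin{proposition}\label{prop:bridge}
Under Assumption~\ref{as:overlap}, for $U,U'\in\U$ there are a measurable function $b_z(s,a)$ and orthogonal matrices $O(s)$ such that, for $a\sim\mu(\cdot|s)$ and bounded measurable $f$,
\[
\E\big[b_z(s,a)f(U(s)^\top a)\big]=\int K_z(x)f(x)\,dx,\qquad
\E\big[b_z(s,a)f(U'(s)^\top a)\big]=\int K_z(x)f(O(s)x)\,dx,
\]
and $(\E|b_z(s,a)|^2)^{1/2}\le4\beta(1+\Delta)$.
\end{proposition}

The bound is uniform in $d$ and in the angles between the two subspaces. It is linear in $\Delta$, although the behavior density at the target action can be exponentially small in $\Delta^2$ (proof in Appendix~\ref{app:bridge}).

Using the bridge at every step would raise this constant to the power $t$. Instead, we use one candidate before the bridge and the other after it. With $w_i=w_z^U(s_i,a_i)$, $w'_i=w_z^{U'}(s_i,a_i)$ and $b_i=b_z(s_i,a_i)$, define
\begin{equation}
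W^{U,U'}_{t,z}=\sum_{j=1}^{t}\Big(\prod_{i<j}w'_i\Big)\,b_j\,\Big(\prod_{j<i\le t}w_i\Big)\;-\;\sum_{j=1}^{t-1}\Big(\prod_{i\le j}w'_i\Big)\Big(\prod_{j<i\le t}w_i\Big). \label{eq:W}
\end{equation}
If either candidate is correct, the errors caused by the other cancel between the two sums at $z=\theta$. For $T=\lceil\log n/\log(1/\gamma)\rceil$, one trajectory gives the statistic
\begin{equation}
Y^{U,U'}=(1-\gamma)\sum_{t=1}^T\gamma^{t-1}R_t\ \re\int_{\Gamma_1}h^{\theta-z}\,W^{U,U'}_{t,z}\,d\omega_\theta(z). \label{eq:Y}
\end{equation}
The integral shares one bandwidth among all steps, much as a sparse grid does \citep{smolyak1963}. Put $B=\lceil8(D+\log 2n)\rceil$ and $h=(1+\Delta)\sqrt{B/n}$. If $h>1$, PKMIS returns $0$. Otherwise it forms $B$ batches of $\lfloor n/B\rfloor$ trajectories, lets $\widehat V^{U,U'}$ be the median of the batch means of $Y^{U,U'}$, and returns
\[
\widehat V=\min_{U\in\U}\ \max_{U'\in\U}\ \widehat V^{U,U'},\quad\text{clipped to }[-1,1].
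\]

\subsection{Error bound analysis}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $D(1+\Delta^2)\le n$, and let $\theta^*$ solve \eqref{eq:root}.
\begin{enumerate}
\item[(a)] In both models, for every $d\ge r$,
\[
c\,(\log n)^{-4}\,n^{-\theta^*}\le\MSE^*_{\rm known}\le C\,(\log n)^2\,n^{-\theta^*}.
\]
\item[(b)] In both models, for every $d\ge r$, under Assumptions~\ref{as:metric}--\ref{as:overlap}, PKMIS satisfies
\[
\E(\widehat V-V)^2\le C\,(\log n)^5\Big(\frac{D(1+\Delta^2)}{n}\Big)^{\theta^*}.
\]
\item[(c)] In the smooth model, for every $d\ge r+\lceil4\log n\rceil$,
\[
\MSE^*(n,d,D,\Delta)\ge c\,(\log n)^{-11}\Big(\frac{D(1+\Delta^2)}{n}\Big)^{\theta^*}.
\]
\end{enumerate}
\end{theorem}

The upper bounds follow by propagating holomorphic functions through the Bellman recursion (proof in Appendix~\ref{app:upper}). The lower bounds realize the complex responses of \eqref{eq:tensor} in fully observed MDPs whose states carry a phase (proof in Appendix~\ref{app:lower}). The candidates need not be separated, and $U^*$ need not be identifiable. Part (c) shows that the complexity of the class and the distance between the policies multiply, although neither affects the risk when the metric is known.

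Part (b) extends to an infinite class, by running PKMIS on an $n^{-3}$-net of $\U$ in the norm $\sup_s\|\cdot\|_{\rm op}$ and letting $D$ bound the log-size of the net. Indeed, replacing $U^*$ by a nearest net point leaves $V$ unchanged. Since the channels are Lipschitz, it changes the law of the data used by at most $CnT(\sqrt r+\Delta)n^{-3}\le C/n$ in total variation. For a Lipschitz parametrization by $q$ bounded parameters, $D=O(q\log n)$. If $q$ and $\Delta$ are polynomial in $d$, then so is the number of trajectories needed for any fixed accuracy.

\section{Conclusion}

We determined the statistical cost of learning a state-dependent kernel metric for OPE of deterministic policies. The exponent for a known metric is attainable, and up to logarithms the sample size is divided by $D(1+\Delta^2)$. The result assumes trajectory data, a known Gaussian behavior policy, known rank and smoothness constant, and action directions that are exactly irrelevant. Smoothness of the dynamics is a stronger condition than the smoothness of a Q-network assumed by \citet{lee2024}. The lower bounds do not preclude faster rates under a correct low-complexity model of the Q-function. We give no efficient implementation and no experiments. Computing the optimal kernels and the minimum over $\U$ efficiently remains open.

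\begin{thebibliography}{99}\small
\bibitem[Cai and Low(2004)]{cai2004} T.~T. Cai and M.~G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics}, 32, 2004.
\bibitem[Calder\'on(1964)]{calderon1964} A.~P. Calder\'on. Intermediate spaces and interpolation, the complex method. \emph{Studia Mathematica}, 24, 1964.
\bibitem[Cief et~al.(2023)]{cief2023} M.~Cief et al. Learning action embeddings for off-policy evaluation. arXiv:2305.03954, 2023.
\bibitem[Donoho and Liu(1991)]{donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Foster et~al.(2022)]{foster2022} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}, 2022.
\bibitem[Garnett(2007)]{garnett2007} J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.
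\bibitem[Goldenshluger and Lepski(2008)]{goldenshluger2008} A.~Goldenshluger and O.~Lepski. Universal pointwise selection rule in multivariate function estimation. \emph{Bernoulli}, 14, 2008.
\bibitem[Hau{\ss}mann et~al.(2026)]{haussmann2026} M.~Hau{\ss}mann, M.~M. \c{C}elikok, and M.~Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
\bibitem[Hu and Wager(2023)]{hu2023} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51, 2023.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Jiang and Li(2016)]{jiang2016} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. In \emph{ICML}, 2016.
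\bibitem[Juditsky and Nemirovski(2020)]{juditsky2020} A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Information and Inference}, 9, 2020.
\bibitem[Kallus and Uehara(2020)]{kallus2020} N.~Kallus and M.~Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. In \emph{NeurIPS}, 2020.
\bibitem[Kallus and Zhou(2018)]{kallus2018} N.~Kallus and A.~Zhou. Policy evaluation and optimization with continuous treatments. In \emph{AISTATS}, 2018.
\bibitem[Kechris(1995)]{kechris1995} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Lee et~al.(2022)]{lee2022} H.~Lee, J.~Lee, Y.~Choi, W.~Jeon, B.-J. Lee, Y.-K. Noh, and K.-E. Kim. Local metric learning for off-policy evaluation in contextual bandits with continuous actions. In \emph{NeurIPS}, 2022.
\bibitem[Lee et~al.(2024)]{lee2024} H.~Lee, T.~W. Guntara, J.~Lee, Y.-K. Noh, and K.-E. Kim. Kernel metric learning for in-sample off-policy evaluation of deterministic RL policies. In \emph{ICLR}, 2024. arXiv:2405.18792.
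\bibitem[Lepski et~al.(1999)]{lepski1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[Lieb(1990)]{lieb1990} E.~H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Inventiones Mathematicae}, 102, 1990.
\bibitem[Mou et~al.(2023)]{mou2023} W.~Mou, P.~Ding, M.~J. Wainwright, and P.~L. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.
\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.
\bibitem[Saito and Joachims(2022)]{saito2022} Y.~Saito and T.~Joachims. Off-policy evaluation for large action spaces via embeddings. In \emph{ICML}, 2022.
\bibitem[Smolyak(1963)]{smolyak1963} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 148, 1963.
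\end{thebibliography}

\appendix
\section{Derivations and proofs}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

Fix $p$ and $\theta$. Write $\omega=\omega_\theta$, write $\|\cdot\|_2$ for norms under powers of $\nu_p$, and let $\|\cdot\|_\F$ be the gauge of $\F$ on its linear span. A \emph{test family} is a finite sum $f_z=\sum_j\phi_j(z)f_j$ with $\phi_j\in H^\infty$ and $f_j\in\F$. Put $N_f(z)=\|f_z\|_\F$ on $\Gamma_0$ and $N_f(z)=\|f_z\|_2$ on $\Gamma_1$. Call $f$ \emph{normalized} if $N_f\le1$ almost everywhere, and let
\begin{equation}
\kappa^\sharp=\sup\{|f_\theta(0)|:f\text{ normalized}\}. \label{eq:sharp}
\end{equation}
Let $\kappa^\otimes\ge1$ be the right side of \eqref{eq:tensor}. We prove $\kappa^\otimes\le\kappa_p(\theta)\le\kappa^\sharp\le\kappa^\otimes$.

\keyword{First inequality.}
Take a kernel family with cost $c$, and a convex combination $F=\sum_l\alpha_l\prod_jf_{lj}(x_j)\in\F_t$. The function $\sum_l\alpha_l\prod_jg_{f_{lj}}\in H^\infty$ is bounded by $c^t$ and equals $F(0)$ at $\theta$. Its trace $\int w_z^{\otimes t}F\,d\nu_p^{\otimes t}$ is bounded by $c^t\|F\|_2$. The inequality for $\log|g|$ gives $|F(0)|\le c^t\|F\|_2^\theta$.

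\keyword{Second inequality and attainment.}
Suppose $\kappa^\sharp<\infty$. Multiplying any test family by the outer function of modulus $1/(N_f+\varepsilon)$ normalizes it. Jensen's inequality and $\varepsilon\to0$ then give
\[
|f_\theta(0)|\le\kappa^\sharp\int_{\Gamma_0}N_f\,d\omega+\kappa^\sharp\int_{\Gamma_1}N_f\,d\omega .
\]
By the Hahn--Banach theorem, $f_\theta(0)=\Lambda_0(f)+\Lambda_1(f)$ for linear functionals with $|\Lambda_j(f)|\le\kappa^\sharp\int_{\Gamma_j}N_f\,d\omega$. Extend $\Lambda_1$ to $L^1(\Gamma_1,\omega;L^2(\nu_p))$. It is then represented by some $w$ with $\|w_z\|_2\le\kappa^\sharp$.

For fixed $f\in\F$, the functional $\phi\mapsto\Lambda_0(\phi f)$ is likewise represented by a function on $\Gamma_0$ bounded by $\kappa^\sharp$. Let $g_f$ equal this function on $\Gamma_0$ and $\int w_zf\,d\nu_p$ on $\Gamma_1$. Then $|g_f|\le\kappa^\sharp$ and
\[
\int\phi\,g_f\,d\omega=\phi(\theta)f(0)\qquad(\phi\in H^\infty).
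\]
Map the strip conformally onto the disc, sending $\theta$ to $0$, and take $\phi$ to be the monomials. The negative Fourier coefficients of $g_f$ vanish and its mean is $f(0)$. Hence $g_f\in H^\infty$, and $w$ is a kernel family with cost $\kappa^\sharp$.

\keyword{Third inequality.}
Let $f$ be normalized and put $g(z)=f_z(0)$. For $t\ge1$ and $\lambda\in\R$ define
\[
F_\lambda=\frac1{2\pi}\int_\R f_z^{\otimes t}\,e^{(z-\theta)^2-\lambda z}\,dy,\qquad z=x+iy.
\]
The integrand takes values in a finite-dimensional space. By Cauchy's theorem and dominated convergence, the integral does not depend on $x\in[0,1]$. Note that $\frac1{2\pi}\int e^{1-y^2}dy<1$. The choice $x=0$ shows that $F_\lambda$ has gauge less than one with respect to $\F_t$. Together with $x=1$ and $x=\theta$, this gives
\begin{equation}
F_\lambda\in\F_t,\qquad\|F_\lambda\|_2\le e^{-\lambda},\qquad e^{\theta\lambda}F_\lambda(0)=\frac1{2\pi}\int g(\theta+iy)^t e^{-y^2-i\lambda y}\,dy. \label{eq:fourier}
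\end{equation}
With $b=\max(1,\|g\|_\infty)$ we therefore have $e^{\theta\lambda}|F_\lambda(0)|\le\min\{e^{\theta\lambda},(\kappa^\otimes)^t,b^te^{-(1-\theta)\lambda}\}$. Fourier inversion yields
\[
|g(\theta)|^t=\Big|\int e^{\theta\lambda}F_\lambda(0)\,d\lambda\Big|\le\frac1\theta+\frac{t\log b}{1-\theta}(\kappa^\otimes)^t+\frac1{1-\theta}.
\]
Take $t$-th roots and let $t\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:exponent}}\label{app:exponent}

\keyword{Part (a).}
In the smooth model, let $u_j$ be the uniform density on the centered ball of radius $2^{-j}$, let $u_{-1}=0$, and put
\[
K_z=\sum_{j\ge0}2^{-j(2+r/2)(z-\theta)}(u_j-u_{j-1}).
\]
By symmetry, $|\int u_jf-f(0)|\le L4^{-j}/2$ for $f\in\F$. Also $\|u_j/\varphi(\cdot-p)\|_{L^2(\nu_p)}\le C2^{jr/2}$. The $L^2$ series on $\Gamma_1$, and the series for $\int K_zf$ on the closed strip, are thus dominated by $C\sum_j2^{-j(2-(2+r/2)\theta)}$. This converges for $\theta<\theta_c$. At $z=\theta$ the second series telescopes to $f(0)$.

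In the noise model, let $K_z$ be the centered Gaussian density with complex covariance $v(z)I_r$, where
\[
v(z)=\tfrac12\min(\varsigma^2,1)\,\frac{z-\theta}{z+1}.
\]
On $\Gamma_1$ we have $\re(1/v)\ge2$ and $|v|$ is bounded below, so $|K_z(x)|\le Ce^{-|x|^2}$. For $f(x)=\E\psi(x+\varsigma\xi)$, the integral $\int K_zf$ equals the integral of $\psi$ against the Gaussian density with covariance $(\varsigma^2+v(z))I_r$. Since $|v|\le\varsigma^2/2$ on the strip, this expression is holomorphic and bounded there, uniformly in $|\psi|\le1$. It equals $f(0)$ at $\theta$.

\keyword{Part (b).}
By \eqref{eq:tensor} and $|F|\le1$, both $\log\kappa_p$ and $\log\kappa$ are suprema of nondecreasing affine functions of $\theta$. By (a) they are finite, and hence continuous, on $(0,\theta_c)$. Since $|F(0)|\le|F(0)|^{\theta/\theta'}$ for $\theta<\theta'$,
\begin{equation}
1\le\kappa_p(\theta)\le\kappa_p(\theta')^{\theta/\theta'}\qquad(\theta<\theta'). \label{eq:star}
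\end{equation}
So $\kappa(0+)=1$, and $\kappa$ is strictly increasing wherever it is finite and exceeds $1$. The root therefore exists, is unique, and tends to $\theta_c$ as $\gamma\to0$, provided that $\kappa_0(\theta)\to\infty$ as $\theta\uparrow\theta_c$.

In the noise model, $\F$ contains a positive multiple of $J^{-1}\sum_{j=1}^Je^{ijx_1}$ for each $J$. Thus $|f(0)|/\|f\|_2$ is unbounded over $\F$, and \eqref{eq:tensor} gives the divergence. In the smooth model, take a smooth real $\chi$ that equals $1$ on $|x|\le1/2$ and $0$ on $|x|\ge1$, and put
\[
f_z(x)=c\,J^{-z/2}\sum_{j=1}^J2^{-2j+(2+r/2)jz}\chi(2^jx).
\]
On $\Gamma_0$ this function and its Hessian are bounded uniformly in $J$, because the Hessians of the summands live on disjoint annuli. On $\Gamma_1$ its $L^2$ norm is uniformly bounded, because the functions $2^{jr/2}\chi(2^j\cdot)$ have inner products at most $C2^{-|j-j'|r/2}$. So $f$ is normalized for small $c$, and $f_{\theta_c}(0)=cJ^{1-\theta_c/2}$. By \eqref{eq:sharp}, $\kappa_0(\theta_c)=\infty$, and lower semicontinuity gives the divergence.

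As $\gamma\to1$, \eqref{eq:star} gives $\theta^*\ge c\log(1/\gamma)$. In the smooth model, $f=\cos(\sqrt Lx_1)$ gives $\kappa(\theta)\ge\|f\|_2^{-\theta}$ with $\|f\|_2<1$, so $\theta^*\le C\log(1/\gamma)$.

\keyword{Part (c).}
Let $\theta^*<\theta'<\theta_c$ and $q=\theta'/(\theta'-\theta^*)$. For $|F|\le1$, H\"older's inequality gives
\[
\|F\|^2_{L^2(\nu_p^{\otimes t})}\le\|F\|_{L^2(\nu_{p'}^{\otimes t})}^{2\theta^*/\theta'}\,e^{t(q-1)|p-p'|^2/2}.
\]
By \eqref{eq:tensor}, $\kappa_{p'}(\theta^*)\le\kappa_p(\theta')e^{q|p-p'|^2}$. Let $p'\to p$ and then $\theta'\downarrow\theta^*$. This shows that $p\mapsto\kappa_p(\theta^*)$ is upper semicontinuous, so it attains its supremum.

The set $\mathcal W=\{\tilde w\in L^2(\omega_{\theta^*}|_{\Gamma_1}\otimes\nu_0):\|\tilde w_z\|_2\le1/\gamma\text{ a.e.}\}$ is compact and metrizable in the weak topology. Consider the pairs $(p,\tilde w)$ for which $\tilde w_z(\cdot-p)$ is a kernel family with cost $1/\gamma$. They form a closed set. Indeed, for each $f\in\F$ the map $p\mapsto f(\cdot+p)$ is continuous into $L^2(\nu_0)$, and the traces of $\{g\in H^\infty:\|g\|_\infty\le1/\gamma,\ g(\theta^*)=f(0)\}$ form a weakly compact set. By Proposition~\ref{prop:dual}, every $|p|\le\rho$ occurs in a pair.

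A closed subset of a product of compact metric spaces with nonempty sections has a Borel selector, by the Kuratowski--Ryll-Nardzewski theorem \citep{kechris1995}. Weak and norm Borel sets coincide in a separable Hilbert space, so the selector has a jointly measurable version. We set it to zero wherever the norm bound fails. \qed

\subsection{Composition of weights along a trajectory}

Fix an MDP satisfying Assumption~\ref{as:metric} on any standard Borel state space. Here rewards may be complex with $|R|\le1$. A \emph{weight} is a measurable function $u_z(s,a)$, $z\in\Gamma_1$, with
\[
\|u\|:=\sup_{z,s}\|u_z(s,\cdot)\|_{L^2(\mu(\cdot|s))}<\infty.
\]
It has \emph{gain} $c$ and \emph{center} $\ell$ if, for all $s$ and $f\in\F$, the function $z\mapsto\E_{a\sim\mu(\cdot|s)}[u_z(s,a)f(U^*(s)^\top a)]$ is the trace of some $g_{s,f}\in H^\infty$ with $\|g_{s,f}\|_\infty\le c$ and $g_{s,f}(\theta)=\ell_s(f)$. We extend $g_{s,f}$ linearly in $f$. The center $\ell_s(f)=f(0)$ is denoted by $\delta$.

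\begin{lemma}\label{lem:compose}
Let $u^1,\dots,u^t$ have gains $c_j$ and centers $\ell^j$. Then $Z_z=R_t\prod_{j\le t}u^j_z(s_j,a_j)$ satisfies $(\E_\mu|Z_z|^2)^{1/2}\le\prod_j\|u^j\|$, and $\E_\mu Z_z$ is the trace of a function in $H^\infty$ bounded by $\prod_jc_j$. Its value at $\theta$, written $[\ell^1,\dots,\ell^t]$, depends on the weights only through their centers, and $[\delta,\dots,\delta]=\E_{\tilde\pi}R_t$.
\end{lemma}

\begin{proof}
The second moment bound follows by conditioning backward in time. Put $V^j_z(s)=\E_\mu[R_t\prod_{i=j}^tu^i_z(s_i,a_i)\mid s_j=s]$. We show by backward induction that, for each $s$, this is the trace of a function $\zeta\mapsto V^j_\zeta(s)$ in $H^\infty$ bounded by $\prod_{i\ge j}c_i$. Such an extension is measurable in $s$, by \eqref{eq:carleman} with $h\to0$. For $j=t$ the claim is the definition of gain, applied to the mean reward.

For $j<t$, fix $s$ and put $f_\zeta(x)=\int V^{j+1}_\zeta(s')P_s(ds'|x)$, which lies in $(\prod_{i>j}c_i)\F$. The function $(\zeta,\zeta')\mapsto g_{s,f_{\zeta'}}(\zeta)$, formed with $u^j$, is bounded by $\prod_{i\ge j}c_i$ and is holomorphic in $\zeta$. For fixed $\zeta$, \eqref{eq:carleman} expresses it as a uniform limit of integrals of $f_{\zeta'}$ against finite measures, so it is also holomorphic in $\zeta'$. Its diagonal $\zeta\mapsto g_{s,f_\zeta}(\zeta)$ is therefore in $H^\infty$.

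To identify the trace, let $\zeta\to z\in\Gamma_1$ horizontally. For almost every $z$, the Poisson integral $\int_{\Gamma_1}u^j_{z'}(s,\cdot)\,d\omega_\zeta(z')$ converges to $u^j_z(s,\cdot)$ in $L^2$. Since $\omega_\zeta(\Gamma_0)\to0$, it follows that
\[
g_{s,f}(\zeta)\to\E\big[u^j_z(s,a)f(U^*(s)^\top a)\big]\quad\text{uniformly over }f\in\F.
\]
By Fubini's theorem, for almost every $z$ we also have $V_\zeta^{j+1}(s')\to V_z^{j+1}(s')$ almost surely under the behavior transition from $s$. Dominated convergence gives $g_{s,f_\zeta}(\zeta)\to V^j_z(s)$, which completes the induction.

Finally, integrate over the initial state. At $\theta$ the recursion reads $V^j_\theta(s)=\ell^j_s(f_\theta)$. It involves only the centers, and for $\delta$ it is the Bellman recursion of the target policy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Write $\kappa_p=\kappa_p(\theta)$, which is finite by Proposition~\ref{prop:exponent}(a). Let $w$ have cost $\kappa_p$. For a normalized test family $f_z=\sum_j\phi_j(z)f_j$, the function $\sum_j\phi_jg_{f_j}$ equals $f_\theta(0)$ at $\theta$. Its boundary values are bounded by $\kappa_p$ on $\Gamma_0$ and by $\|w_z\|_2$ on $\Gamma_1$. By \eqref{eq:sharp},
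\[
\kappa_p\le(1-\theta)\kappa_p+\int_{\Gamma_1}\|w_z\|_2\,d\omega_\theta .
\]
Hence $\|w_z\|_2=\kappa_p$ almost everywhere. The average of two optimal families is optimal, so strict convexity of $L^2$ gives uniqueness.

Now consider the noise model on $(\R^r)^3$ with law $\nu_p^{\otimes3}$. Its minimum cost is at least $\kappa_p^3$, by \eqref{eq:tensor} applied to $F^{\otimes3}$. Each of its responses is the mean reward of a three-step MDP that stores the noisy actions $y_1,y_2,y_3$ and pays $\psi(y_1,y_2,y_3)$. Lemma~\ref{lem:compose} shows that $w_z^{\otimes3}$ is a kernel family with cost $\kappa_p^3$. It is thus the unique optimum.

Rotations of the three copies about the axis $(1,1,1)$ preserve this model, its law, and the origin. Applying uniqueness to a countable dense set of angles shows that $w_z^{\otimes3}$ is invariant under these rotations for almost every $z$.

Fix such a $z$. The entire function $\Lambda(\xi)=\int e^{\xi\cdot x}w_z\,d\nu_p$ is not identically zero, and $\Lambda(\xi_1)\Lambda(\xi_2)\Lambda(\xi_3)$ is invariant. On a ball where $l=\log\Lambda$ is defined, differentiation along the rotation gives
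\[
\nabla l(\xi_1)\cdot(\xi_2-\xi_3)+\nabla l(\xi_2)\cdot(\xi_3-\xi_1)+\nabla l(\xi_3)\cdot(\xi_1-\xi_2)=0.
\]
Differentiating in $\xi_1$ and $\xi_2$ gives $\nabla^2l(\xi_1)=\nabla^2l(\xi_2)$. So $\Lambda(\xi)=c\exp(x_z\cdot\xi+\xi^\top\Sigma\xi/2)$ everywhere. By the Riemann--Lebesgue lemma, $\Lambda(i\xi)\Lambda(-i\xi)\to0$ as real $\xi\to\infty$, which forces $\re\Sigma\succ0$. Fourier inversion gives the stated form with $A_z=\Sigma^{-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:bridge}}\label{app:bridge}

Fix $s$ and $z$, and omit them from the notation. By the polar decomposition, choose an orthogonal $O$, measurably in $s$, such that $G=U^\top U'O$ is symmetric positive semidefinite. Replace $U'$ by $U'O$, so that it suffices to treat $O=I$.

Put $p=U^\top m$ and $p'=U'^\top m$. The vectors $y=U^\top a-p$ and $y'=U'^\top a-p'$ are standard Gaussian with cross-covariance $G$. Let $u_q(y)=K(y+q)/\varphi(y)$. For $|q|\le\rho$ its norm in $L^2(\nu_0)$ is at most $\beta$. We need $b$ with $\E[b|y]=u_p(y)$ and $\E[b|y']=u_{p'}(y')$. Write $\langle u,g\rangle=\int ug\,d\nu_0$. By the Riesz representation theorem and the density of polynomials, it suffices to prove
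\begin{equation}
|\langle u_p,g\rangle+\langle u_{p'},g'\rangle|\le4\beta(1+|m|)Z,\qquad Z^2=\E|g(y)+g'(y')|^2, \label{eq:bridge}
\end{equation}
for all polynomials $g,g'$.

Write $g=\sigma+\alpha$ and $g'=\sigma-\alpha$. Expand in orthonormal Hermite polynomials in an eigenbasis of $G$, whose eigenvalues are $\lambda_i\in[0,1]$. With multi-indices $k$ and $\lambda^k=\prod_i\lambda_i^{k_i}$,
\[
Z^2=2\sum_k(1+\lambda^k)|\sigma_k|^2+2\sum_k(1-\lambda^k)|\alpha_k|^2 .
\]
Let $e_k=\sum_ik_i(1-\lambda_i)$. Then $1-\lambda^k\ge1-\exp(-e_k)\ge\frac12\min(1,e_k)$. Split $\alpha=\alpha^++\alpha^-$ into the terms with $e_k>1$ and those with $e_k\le1$. Since $\|(I-G)^{1/2}\nabla\alpha^-\|_2^2=\sum_{e_k\le1}e_k|\alpha_k|^2$, we obtain
\[
\|\sigma\|_2\le Z/\sqrt2,\qquad\|\alpha^+\|_2\le Z,\qquad\|(I-G)^{1/2}\nabla\alpha^-\|_2\le Z .
\]
Thus $|\langle u_p+u_{p'},\sigma\rangle|+|\langle u_p-u_{p'},\alpha^+\rangle|\le(\sqrt2+2)\beta Z$.

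For the remaining term, differentiate $\langle u_q,\alpha^-\rangle=\int K(x)\alpha^-(x-q)\,dx$ along the segment from $p'$ to $p$. This gives
\[
|\langle u_p-u_{p'},\alpha^-\rangle|\le\beta\,\|m^\top(U-U')\nabla\alpha^-\|_2\le\sqrt2\,\beta|m|Z,
\]
because $(U-U')^\top(U-U')=2(I-G)$. Adding the bounds proves \eqref{eq:bridge}.

Take the representer $b$ of minimum norm. It is the $L^2$ limit of its projections onto the sums $g(y)+g'(y')$ of bounded degree. The coefficients of these projections are measurable in $(z,s)$, so $b$ has a jointly measurable version. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{app:upper}

For any candidate $U$ and any state,
\[
U^{*\top}a=(U^{*\top}U)\,U^\top a+U^{*\top}(I-UU^\top)a,
\]
and the last term is independent of $U^\top a$. By \eqref{eq:closure}, the function $x\mapsto\E[f(U^{*\top}a)\mid U^\top a=x]$ lies in $\F$ whenever $f$ does. Hence \emph{every} weight $w^U$, correct or not, has gain $1/\gamma$ and $\|w^U\|\le1/\gamma$. Its center is $\delta$ if $U=U^*$. If $U^*\in\{U,U'\}$, the bridge has gain $\beta$ and center $\delta$, by Proposition~\ref{prop:bridge} and \eqref{eq:closure}.

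Suppose $U^*\in\{U,U'\}$, and let $\ell$ be the center of the weight of the other candidate. Lemma~\ref{lem:compose}, applied to the $2t-1$ products in \eqref{eq:W}, shows that $\E_\mu[R_tW^{U,U'}_{t,z}]$ is the trace of some $g_t\in H^\infty$, and
\[
\|g_t\|_\infty\le Ct\gamma^{-t},\qquad(\E_\mu|R_tW^{U,U'}_{t,z}|^2)^{1/2}\le Ct(1+\Delta)\gamma^{-t}.
\]
Let $\ell^{(j)}$ denote $j$ consecutive copies of $\ell$. Then
\[
g_t(\theta)=
\begin{cases}
\sum_{j=1}^t[\ell^{(j-1)},\delta^{(t-j+1)}]-\sum_{j=1}^{t-1}[\ell^{(j)},\delta^{(t-j)}],&U^*=U,\\[3pt]
\sum_{j=1}^t[\delta^{(j)},\ell^{(t-j)}]-\sum_{j=1}^{t-1}[\delta^{(j)},\ell^{(t-j)}],&U^*=U'.
\end{cases}
\]
In both cases $g_t(\theta)=[\delta^{(t)}]=\E_{\tilde\pi}R_t$. Carleman's formula and Minkowski's inequality now give
\[
|\E Y^{U,U'}-V|\le CT^2h^\theta+\gamma^T,\qquad(\E|Y^{U,U'}|^2)^{1/2}\le CT^2(1+\Delta)h^{\theta-1}.
\]

If $h>1$, part (b) is trivial. Otherwise $\gamma^T\le1/n\le h^\theta$. By Chebyshev's inequality and the choice of $h$, each batch mean is within $\eta=CT^2h^\theta$ of $V$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-e^{-B/8}$. At most $2e^D$ ordered pairs contain $U^*$, so all their medians have this accuracy with probability at least $1-1/n$. On that event,
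\[
V-\eta\le\min_U\widehat V^{U,U^*}\le\min_U\max_{U'}\widehat V^{U,U'}\le\max_{U'}\widehat V^{U^*,U'}\le V+\eta .
\]
The MSE is at most $\eta^2+4/n$. Since $B\le CD\log n$, this proves (b).

For a known metric, use $\prod_{j\le t}w_z^{U^*}(s_j,a_j)$ in \eqref{eq:Y}, set $h=n^{-1/2}$, and take the sample mean. Its bias and standard deviation are at most $CTh^\theta$, which proves the upper bound in (a). \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

Let $\theta=\theta^*$ and fix $|p|\le\rho$ with $\kappa_p(\theta)=1/\gamma$. Norms of elements of $\F_t$ are taken under $\nu_p^{\otimes t}$.

\begin{lemma}\label{lem:hard}
For each $\varepsilon\in(0,1]$ there are $t\ge1$ and $F\in\F_t$ with $\|F\|_2\le\varepsilon$ and
\[
\gamma^tF(0)\ge c\,\varepsilon^\theta\big(1+\log(1/\varepsilon)\big)^{-2}.
\]
\end{lemma}

\begin{proof}
Define
\[
\Psi(\lambda)=e^{\theta\lambda}\sup\{\gamma^t|F(0)|:t\ge1,\ F\in\F_t,\ \|F\|_2\le e^{-\lambda}\}.
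\]
Tensor products give $\Psi(\lambda+\lambda')\ge\Psi(\lambda)\Psi(\lambda')$. Constant functions give $\Psi(\lambda)\ge\gamma e^{-\lambda}$ for $\lambda\ge0$. Since $F$ may be multiplied by a phase, it suffices to prove $\Psi(\lambda)\ge c(1+\lambda)^{-2}$ for $\lambda\ge0$.

Take normalized test families whose values $f_\theta(0)$ tend to $1/\gamma$. Vertical translation preserves normalization, so \eqref{eq:sharp} gives $|f_z(0)|\le\kappa_p(\re z)$. By Montel's theorem, a subsequence of the functions $z\mapsto f_z(0)$ converges on $0<\re z<\theta_c$ to a holomorphic $g$ with the same bound.

Put $q(y)=\gamma g(\theta+iy)$. Since $|q|\le1=q(0)$, we have $q'(0)=i\tau$ with $\tau=\gamma g'(\theta)$ real. By \eqref{eq:star}, $|g(x)|\le\gamma^{-x/\theta}$ for $0<x\le\theta$, with equality at $\theta$, so $\tau>0$. Taylor's theorem and $|q|\le1$ give $|q(y)e^{-i\tau y}-1|\le Cy^2$ for all $y$. Passing to the limit in \eqref{eq:fourier},
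\[
\Psi(\lambda)\ge|I_t(\lambda)|,\qquad I_t(\lambda)=\frac1{2\pi}\int q(y)^te^{-y^2-i\lambda y}\,dy .
\]
Let $\chi$ be smooth and supported in $[-1,1]$, with $|\chi|\le1=\chi(0)$ and Fourier transform $\hat\chi$. For $W>0$,
\[
\int I_t(\lambda)\,\chi\Big(\frac{\lambda-t\tau}W\Big)d\lambda=\frac1{2\pi}\int\big(q(y)e^{-i\tau y}\big)^te^{-y^2}\,W\hat\chi(Wy)\,dy=1+O(t/W^2).
\]
Take $W=C_1\sqrt t$ with $C_1$ large. Then some $\lambda_t$ with $|\lambda_t-t\tau|\le C_1\sqrt t$ satisfies $\Psi(\lambda_t)\ge c/\sqrt t$.

For large $\lambda$, take the largest $t$ with $t\tau+C_1\sqrt t\le\lambda$ and put $\lambda'=\lambda-\lambda_t$. Then $0\le\lambda'\le C\sqrt\lambda$ and $\Psi(\lambda)\ge c\lambda^{-1/2}\Psi(\lambda')$. Once $\lambda$ exceeds a constant $\lambda_0$, this implies $\lambda'\le\lambda/2$ and $(1+\lambda)^2\Psi(\lambda)\ge(1+\lambda')^2\Psi(\lambda')$. Iterate until the argument lies in $[0,\lambda_0]$, where $\Psi\ge\gamma e^{-\lambda_0}$.
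\end{proof}

Next we realize responses in MDPs. Fix integers $M,t$ and means $m_1,\dots,m_t\in\R^d$. A \emph{hypothesis} assigns to each group $i\le M$ a function $F_i\in\F_t$ and matrices $U_{i1},\dots,U_{it}\in\R^{d\times r}$ with orthonormal columns. Its \emph{reduced data} are $n$ independent copies of $(i,a_1,\dots,a_t,R)$. Here $i$ is uniform, the actions $a_j\sim\N(m_j,I_d)$ are independent, and $R=\pm1$ has conditional mean $\frac12\re F_i(U_{i1}^\top a_1,\dots,U_{it}^\top a_t)$.

\begin{lemma}\label{lem:hide}
Given finitely many hypotheses, there are disjoint finite sets $\cS_{ij}\subset\cS$ and a Markov kernel $\mathsf K$ with the following property. Let $m=m_j$ on $\cS_{ij}$ and $m=0$ elsewhere. Each hypothesis has a prior over MDPs such that:
\begin{enumerate}
\item[(i)] every MDP in the prior satisfies Assumption~\ref{as:metric} with the frame equal to $U_{ij}$ on $\cS_{ij}$ and to a fixed matrix elsewhere;
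\item[(ii)] its value is $(1-\gamma)\gamma^{t-1}\frac1{2M}\sum_i\re F_i(0)$;
\item[(iii)] the mixture law of the $n$ trajectories is within $1/100$ in total variation of the law of the reduced data passed through $\mathsf K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_i=\sum_l\alpha_l\prod_jf_{lj}$ as a finite convex combination, with a common index set for all groups and hypotheses. Choose $Q\ge3$ with $\cos(\pi/Q)\ge2^{-1/t}$. The disc of radius $2^{-1/t}$ lies in the convex hull of the $Q$-th roots of unity. By processing the output of the channel that defines $f_{lj}$, we obtain a channel of the model that outputs a $Q$-th root of unity with mean $2^{-1/t}f_{lj}(x)$.

A state in group $i$ and layer $j$ carries a label $(l,\zeta,u)$, where $\zeta$ is a $Q$-th root of unity and $u\in\{1,\dots,J\}$. Initially $i$ is uniform, $l\sim\alpha$ and $\zeta=1$. The coordinate $u$ is drawn uniformly and independently in each layer. At step $j$, the phase $\zeta$ is multiplied by the output of the above channel at $U_{ij}^\top a_j$. The reward at step $t$ is $\pm1$ with mean equal to the real part of the final phase. The process then moves to a fixed absorbing state. All other rewards are zero, and unused states are absorbing. Given the group and the actions, the final phase has mean $F_i/2$. This proves (i) and (ii).

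The prior identifies the labels with the elements of $\cS_{ij}$ through independent uniform bijections. With probability at least $1-tn^2/J$, the $n$ values of $u$ are distinct in every layer. This event is independent of the reduced data. On it, the states observed in each $\cS_{ij}$ form a uniform sample without replacement, conditionally on the reduced data. Let $\mathsf K$ draw such samples and append the absorbing part of each trajectory. Taking $J\ge100tn^2$ proves (iii).
\end{proof}

In each construction below, $\U$ consists of the frames that occur in the hypotheses. We give two priors over hypotheses. The value is constant under each, and the two laws of the reduced data are within $1/2$ in total variation. By Lemma~\ref{lem:hide} and Le Cam's two-point argument, the minimax MSE is then at least a universal constant times the squared difference of the values.

Take $F\in\F_t$ from Lemma~\ref{lem:hard}, with $\varepsilon$ chosen below. For the $t$ steps carrying $F$, use a fixed matrix $U_0$ and behavior mean $U_0p$. Let $H=\frac12\re F$, viewed as a function of those actions. Then $|H|\le1/2$ and $\|H\|_2\le\varepsilon/2$.

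\keyword{Known metric.}
Let $M=1$ and $\varepsilon=n^{-1/2}$, and compare $F$ with $0$. The $\chi^2$-divergence is $(1+\|H\|_2^2)^n-1\le e^{1/4}-1$, so the total variation is below $1/2$. The values differ by at least $c\gamma^tF(0)$. Lemma~\ref{lem:hard} gives the lower bound in (a).

\medskip
For (c), put
\[
k=\min\{\lfloor D\rfloor,\lceil4\log n\rceil\},\qquad M=\lfloor D/k\rfloor .
\]
Since $D\le n$, we have $D/(2k)\le M\le e^{k/4}$. We prepend one step, whose action we call $a$. In group $i$, this step has a real response $f_{\sigma_i}(a)$ and a frame determined by a parameter $\sigma_i$ with at most $2^k$ values. Thus $|\U|\le2^{kM}\le e^D$, and the mean reward is $f_{\sigma_i}H$.

\keyword{Unknown metric, $\Delta\le k$.}
The first step has behavior mean $0$. For $\sigma\in\{\pm1\}^k$, embedded in the first $k$ coordinates, let the frame have first column $\sigma/\sqrt k$, and put
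\[
f_\sigma(a)=\alpha\cos(\sigma\cdot a),\qquad\alpha=\min(1,L/k).
\]
This is a response in that frame. Compare independent uniform $\sigma_i$ with the zero response, and take $\varepsilon^2=M/n$. For independent uniform $\sigma,\sigma'$, the variable
\[
X=\E_a[f_\sigma(a)f_{\sigma'}(a)]=\tfrac{\alpha^2}2\big(e^{-|\sigma-\sigma'|^2/2}+e^{-|\sigma+\sigma'|^2/2}\big)
\]
lies in $[0,1]$ and has mean at most $((1+e^{-2})/2)^k\le e^{-k/4}\le1/M$. With independent copies $X_i$,
\[
1+\chi^2=\E\Big(1+\frac{\|H\|_2^2}M\sum_{i\le M}X_i\Big)^n\le\big(\E e^{X/4}\big)^M\le\big(1+\tfrac12\E X\big)^M\le e^{1/2}.
\]
The total variation is below $1/2$, and the values differ by at least $c\alpha\gamma^tF(0)$.

\keyword{Unknown metric, $\Delta>k$.}
The first step has behavior mean $\Delta e_2$. For $\sigma\in\{0,\dots,k\}$ let
\[
\xi_\sigma=\frac{\pi k}\rho\,e_1-\frac{\pi\sigma}\Delta\,e_2,\qquad f_\sigma(a)=\alpha\cos(\xi_\sigma\cdot a+\pi\sigma),\qquad\alpha=\min\Big\{1,\frac L{\pi^2(1+k^2/\rho^2)}\Big\}.
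\]
The frame has first column $\xi_\sigma/|\xi_\sigma|$, and its other columns are orthogonal to $e_1$ and $e_2$. The projected behavior mean has length $\pi\sigma/|\xi_\sigma|\le\rho$, so Assumption~\ref{as:overlap} holds. Since $\alpha|\xi_\sigma|^2\le L$, the function $f_\sigma$ is a response in that frame, and $f_\sigma(0)=(-1)^\sigma\alpha$. Under the two priors, the $\sigma_i$ are independent $\operatorname{Binomial}(k,1/2)$ variables, conditioned to be all even or all odd. The values again differ by at least $c\alpha\gamma^tF(0)$.

Under the behavior policy, $\eta=e_2\cdot a-\Delta$ is standard normal, and
\[
f_\sigma(a)=\alpha\cos\Big(\frac{\pi k}\rho\,e_1\cdot a-\frac{\pi\sigma\eta}\Delta\Big).
\]
This is entire in $\sigma$, with $|f_\sigma-f_0|\le|\pi\sigma\eta/\Delta|\,e^{|\pi\sigma\eta/\Delta|}$. Since $k<\Delta$, there is a universal $C_2\ge1$ such that $\|f_\sigma-f_0\|_2\le C_2k/\Delta$ for all complex $|\sigma|\le5k$. Choose
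\[
\varepsilon=\frac{\Delta}{C_2k}\sqrt{M/n}\le1.
\]
Within a group, the likelihood ratio of one observation relative to $\sigma=0$ is $\Lambda_\sigma=(1+Rf_\sigma H)/(1+Rf_0H)$. For complex $|\sigma|\le5k$,
\[
\E_0|\Lambda_\sigma|^2=1+\E\frac{|f_\sigma-f_0|^2H^2}{1-f_0^2H^2}\le1+\frac Mn .
\]

Condition on the group labels, and let group $i$ have $n_i$ observations. The total variation between its two mixtures is
\[
2^{-k}\Big\|\sum_{\sigma=0}^k(-1)^\sigma\binom k\sigma\Lambda_\sigma^{\otimes n_i}\Big\|_{1}
\le2^{-k}\sup_{\sigma\in[0,k]}\big\|\partial_\sigma^k\Lambda_\sigma^{\otimes n_i}\big\|_{1}
\le\frac{2^{-k}k!}{(4k)^k}\Big(1+\frac Mn\Big)^{n_i},
\]
where norms are taken under $\sigma=0$. The first inequality writes a $k$-th difference as an average of $k$-th derivatives. The second is Cauchy's estimate on a circle of radius $4k$. Since $n_i\sim\operatorname{Binomial}(n,1/M)$, we have $\E(1+M/n)^{n_i}\le e$. The groups are conditionally independent, so the total variation of all the reduced data is at most $eM8^{-k}\le e^{5/4}/8<1/2$.

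\keyword{Conclusion of the proof.}
In both cases $\alpha\ge ck^{-2}$ and $\varepsilon^2\ge ck^{-3}D(1+\Delta^2)/n$. Moreover, $k$ and $\log(1/\varepsilon)$ are at most $C\log n$. By Lemma~\ref{lem:hard},
\[
\MSE^*(n,d,D,\Delta)\ge c\,\alpha^2\varepsilon^{2\theta}(\log n)^{-4}\ge c\,(\log n)^{-11}\Big(\frac{D(1+\Delta^2)}n\Big)^{\theta}.
\]
Both constructions fit in any dimension $d\ge r+k$. This proves (c). \qed

\end{document}
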